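# Aligning Noisy Differences with $O(n)$ Queries: When Fewer Errors Cost More

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitzenmacher and Tsourakakis extended edge sign prediction to $k$ clusters arranged on a cycle. A query returns the difference of two labels modulo $k$, and with probability $q$ the answer is off by $\pm1$. The known algorithms for this model make at least order $n\log n$ queries. We ask what an adaptive algorithm gains from knowing that an error is never larger than one.

For $k\ge4$ the errors themselves certify the labels, and $O(n)$ queries suffice. For small constant $q$, the optimal number of queries per item is $\frac{3}{2q}$ plus an excess. The excess is $\Theta(1/q)$ for $k=4$, $\Theta(q^2)$ for $k=5$, and $q^{\Theta(1/q)}$ for every $k\ge6$. In particular, a more accurate oracle can be more expensive. For $k\ge5$ we also find the sharp threshold when $q$ tends to zero subpolynomially; it peaks at $\frac{n\log n}{2\log\log n}$. Finally, we give the sharp threshold for any fixed number $r\ge2$ of rounds, and we characterize the error distributions that allow a linear number of queries.

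## 1 Introduction

In clustering with a faulty oracle, hidden labels must be recovered from unreliable comparisons of pairs. Mitzenmacher and Tsourakakis [MT16] proposed this as a model for predicting signs in social networks. For more than two clusters they introduced an oracle, their Model II, that reports the difference of two labels up to an error of $\pm1$. They recovered the labels with $n^{1+o(1)}$ queries by voting over paths.

Related work reaches $O(n\log n)$ non-adaptive queries for such problems [CSG16, CC18, LMT19], and for two clusters this order is necessary even with adaptivity [XH22]. These algorithms average the errors away. In Model II an error can also be useful: one answer that is too high and one that is too low leave only one value between them. We determine how much this is worth.

**Model.** Fix $k$. There are $n$ vertices with unknown labels $g(v)\in\mathbb Z_k$. A query on $(a,b)$ returns
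$$\tilde f(a,b)=g(a)-g(b)+\eta \pmod k,$$
where the errors $\eta$ are independent with law $\mu$. Each pair may be queried only once, in one orientation. Unless stated otherwise we work in Model II:
$$\mu(0)=1-q,\qquad \mu(1)=\mu(-1)=q/2,\qquad 0<q<1/2.$$
The goal is to find $g$ up to an additive constant. A budget $Q(n)$ *suffices* if some adaptive algorithm makes at most $Q(n)$ queries and, for every $g$, succeeds with probability $1-o(1)$ (*whp*).

**Main result.** Let $c_k(q)$ be the infimum of the constants $c$ for which $cn$ queries suffice.

**Theorem 1.** *For $k\ge4$ we have $\frac3{2q}\le c_k(q)\le\frac3q+2$. There is an absolute constant $q_0>0$ such that for $q\le q_0$,*
$$c_k(q)-\frac{3}{2q}=\begin{cases}\Theta(1/q),&k=4,\\ \Theta(q^2),&k=5,\\ q^{\Theta(1/q)},&k\ge6.\end{cases}$$
*The implied constants are absolute.*

Thus for $k\ge6$ the formula $3/(2q)$ is correct to every order in $q$, but it is not exact. The cost grows as the oracle improves. An algorithm cannot imitate a noisier oracle by adding its own noise, because this would create errors of size two.

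**Vanishing noise.** A perfect oracle needs only $n-1$ queries, so this growth must eventually stop.

**Theorem 2.** *Let $k\ge5$, $q=q(n)\to0$ and $q=n^{-o(1)}$. Put $D=\log n/\log(1/q)$ and*
$$Q^*=\frac{n}{2q}\,\bigl(1-e^{-qD/2}\bigr)\bigl(3-e^{-qD/2}\bigr).$$
*For every fixed $\epsilon>0$, a polynomial time algorithm succeeds whp with $(1+\epsilon)Q^*$ queries, and every algorithm with $(1-\epsilon)Q^*$ queries fails whp on uniformly random labels.*

Since $Q^*\le\frac n2\min(3/q,D)$, the threshold is at most $(\frac12+o(1))\,n\log n/\log\log n$. It attains this value at $q=1/\log n$.

**Rounds.** An $r$-round algorithm submits its queries in $r$ batches. Write $\log^{(r)}$ for the $r$-fold iterated logarithm.

**Theorem 3.** *Fix $k\ge4$ and $q$, and let $\lambda=-\log(1-q/2)$. The optimal number of queries is $\Theta(n\log n)$ for one round, and $(1+o(1))\,n\log^{(r)}n/(2\lambda)$ for any fixed number $r\ge2$ of rounds.*

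**General errors.** Arbitrary laws $\mu$ are also considered in [MT16]. If a nonzero shift preserves $\mu$, recovery is impossible. Otherwise the order of the cost depends only on the support.

**Theorem 4.** *Fix a law $\mu$ on $\mathbb Z_k$ that no nonzero shift preserves, and let $A$ be its support. The optimal number of queries is $\Theta(n\log n)$ if $A+h=A$ for some $h\ne0$, and $\Theta(n)$ otherwise.*

In particular, Model II with $k=3$ needs order $n\log n$ queries.

**Roadmap.** Section 2 collects two standard tools. Section 3 contains the algorithms and lower bounds. Section 4 discusses related work, and Section 5 concludes.

## 2 Theoretical Preliminaries

Besides the inequalities of Chebyshev, Hoeffding and Azuma, we use a small set of vertices with known labels, as in [MS17, T+17, LMT19].

**Lemma 1 (Seed).** *Let $S,S'$ be disjoint vertex sets of size $\lceil C\log n\rceil$ in the setting of Theorem 4, or $\lceil Cq^{-1}\log n\rceil$ in Model II with $k\ge4$. If $C$ is a large enough constant, the queries $S\times S'$ determine the labels on $S\cup S'$ whp, up to a common shift.*

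*Proof.* Fix $o\in S$ and normalize $g(o)=0$. For $a\in S\setminus\{o\}$, the values $\tilde f(a,c)-\tilde f(o,c)$, $c\in S'$, are independent copies of $g(a)+\eta-\eta'$. The law of $\eta-\eta'$ has Fourier coefficients $|\hat\mu(j)|^2$, so no nonzero shift preserves it. In Model II its value at $0$ exceeds its other values by at least $1/8$, uniformly in $q$. By Hoeffding's inequality the empirical distribution identifies $g(a)$ with probability $1-n^{-2}$. The values $g(a)-\tilde f(a,c)$, $a\in S$, then identify each $g(c)$ in the same way. ∎

We call $S$ the *seed* and assume from now on that its labels are correct. It costs $o(n)$ queries. Seed vertices used for different purposes come from disjoint parts of $S$, so no pair is repeated.

**Pinning.** A query from $v$ to a vertex $w$ of known label gives a *vote* $\tilde f(v,w)+g(w)=g(v)+\eta$. To *pin* $v$ is to collect votes from the seed until only one label is possible.

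In Model II with $k\ge5$, this happens once both errors $\pm1$ have occurred, which takes $3/q$ queries in expectation. For $k=4$ the error $0$ must also occur, and the expectation is at most $3/q+2$. We reserve half of the seed for pinning. A pin exhausts it with probability at most $n^{-2}$, so whp all pins succeed.

**Blocks.** Our two main algorithms split the vertices outside $S\cup S'$ into blocks of size $n^{o(1)}$ and pin the few left over. The costs of the blocks are independent and at most $n^{o(1)}$ each. Their sum is therefore whp within $o(n)$ of its mean, and it is enough to bound the expected cost of one block.

For lower bounds we take $g$ uniformly at random. Given the answers, let $L(g')$ be the product of the probabilities of the errors that the labeling $g'$ would imply. Put
$$R=\sum_{x\neq0} L(g+x)/L(g),$$
where $x$ ranges over maps from the vertices to $\mathbb Z_k$, taken modulo constants. Call $x$ *consistent* if $L(g+x)>0$. A consistent $x$ that changes $d$ errors contributes at least $\mu_{\min}^d$ to $R$, where $\mu_{\min}$ is the least positive value of $\mu$.

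**Lemma 2.** *For every adaptive algorithm and every $K>0$, $\Pr[\text{success and }R\ge K]\le1/K$.*

*Proof.* Each query is determined by the earlier answers and the algorithm's coins, so the posterior of $g$ modulo constants is proportional to $L$. The true labeling has posterior probability $1/(1+R)$. On the stated event, the output is correct and has posterior probability below $1/K$. Given the answers and the coins, such an output is correct with probability below $1/K$. ∎

## 3 Proposed Method

The proof of Theorem 1 has three steps.

1. Almost every vertex must see an error of each sign, which takes $3/q$ queries on average. A query has two ends, so $3n/(2q)$ is a lower bound.
2. To approach this bound, almost every query must join two vertices that are both still waiting for an error. We schedule such queries so that the answers still determine all labels.
3. The excess comes from queries at vertices that have already seen both signs. We show that these cannot be avoided.

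**Arcs.** In Model II we set $\tilde f(b,a)=-\tilde f(a,b)$. A queried pair is a *flat edge* if its error is $0$. It is an *arc* $a\to b$ if the error of $\tilde f(a,b)$ is $+1$. The *degree* of a vertex is the number of queries involving it.

A vertex is *complete* if it has both an in-arc and an out-arc. An incomplete vertex that has an arc is *one-sided*. Its *type* is out or in, according to the direction of its arcs.

Replacing $g$ by $g+x$ subtracts $x_a-x_b$ from the error of $\tilde f(a,b)$. This gives the following.

**Claim 1.** *A map $x$ is consistent if and only if, modulo $k$, we have $x_a-x_b\in\{0,\pm1\}$ on flat edges and $x_a-x_b\in\{0,1,2\}$ on arcs $a\to b$. Moreover:*

*(i) If $v$ has no in-arc then $\mathbf 1_v$ is consistent. If it has no out-arc then $-\mathbf 1_v$ is consistent.*

*(ii) If $k\ge5$, $x_a,x_b\in\{-1,0,1\}$ and $x_a-x_b\in\{0,1,2\}$ modulo $k$, then $x_a\ge x_b$ as integers.*

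The successive errors at a fixed vertex, seen from that vertex, are independent with law $\mu$ under any algorithm. Extend them to an infinite sequence, and let $T$ be the first time both signs have appeared. Inclusion–exclusion gives the next claim.

**Claim 2.** *We have $\Pr[T>t]=2(1-q/2)^t-(1-q)^t$. Hence $\mathbb E\,T=3/q$, and for integers $z\ge0$,*
$$\tau(z):=\mathbb E\min(T,z)=\frac{3-4(1-q/2)^z+(1-q)^z}{q}.$$
*A one-sided vertex needs $2/q$ further queries in expectation to become complete.*

**The algorithm for constant $q$.** Let $k\ge5$ and let $q$ be small. Let $m$ be the largest even integer not exceeding $1/(4q)$, and put
$$P=\lceil q^{-3}\rceil,\qquad \beta=(4q)^{m/2},\qquad s=\lfloor\beta^{-1/3}\rfloor=q^{-\Theta(1/q)}.$$
A block has $s^2$ vertices.

We keep a list of $2P$ *seats*, $P$ of each type. A seat holds a one-sided vertex of its type. The types alternate along the list, except that for $k\ge6$ the first $m$ seats are reordered so that their $m/2$ out-seats come first.

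We also keep a *reserve* of one-sided vertices. Initially it contains $2s$ seed vertices, of which we treat $s$ as having type out and $s$ as having type in.

> **Algorithm 1 (one block).**
>
> 1. Perform $s$ *stages*. A stage begins by filling the seats from the reserve. It then gives a *turn* to each of $s$ new vertices $v$ of the block:
>    - (a) Query $v$ against the occupants in order. Stop when $v$ is complete, or when it has degree at least $m$ and has an arc.
>    - (b) If $k=5$, $v$ is complete, and $v$ does not have flat edges to occupants of both types, query $v$ against up to $P$ seed vertices until an edge is flat.
>    - (c) Occupants that became complete leave. If $v$ is incomplete and some occupant left, $v$ takes one vacated seat, which necessarily has the type of $v$. If $v$ is incomplete and nobody left, $v$ *waits*. Refill empty seats from the reserve.
>
>    At the end of the stage, pin and remove all occupants, and move the waiting vertices to the reserve.
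> 2. Discard the seed vertices from the reserve. For each type, seat $P$ reserve vertices of that type, or all of them if there are fewer. Each remaining vertex of that type, in turn, queries these occupants until an arc appears. The arc completes exactly one of its ends, and the other end gets the seat. Pin the final occupants.
> 3. If exactly one labeling of the block is compatible with the answers and the known labels, output it. Otherwise, or if an earlier step could not be carried out, pin the whole block.

Step 3 ensures that the output is correct. It takes constant time, since blocks have constant size. No pair is repeated in Step 2, because vertices still in the reserve have never been seated.

The algorithm does not observe the arcs, so it infers them from guessed labels. In Step 1(a) it computes votes for $v$ from the guessed labels of the occupants. If two votes differ by $\pm2$, it declares $v$ complete and guesses the value between them. Otherwise it guesses the most common of the first $m$ votes.

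For the analysis, consider the *ideal run*, which acts on the true arcs. We stop it and say that it *fails* if one of the following happens:

- some vertex gets at least $m/2$ arcs within the first $m$ queries of Step 1(a);
- a search in Step 1(a), 1(b) or 2 runs out of partners;
- the reserve cannot fill a seat in Step 1.

If the ideal run does not fail, then by induction all guesses are correct and the actual run coincides with it.

**Lemma 3.** *The ideal run fails with probability $O(1/s)$.*

*Proof.* For a given vertex, the first event has probability at most $2^mq^{m/2}=\beta$. Each of its at most three searches runs out with probability at most $(1-q)^P\le\beta$. These events contribute at most $4s^2\beta=O(1/s)$.

Now consider the reserve. The types of the seats are fixed, so the outcomes of different turns are independent. A turn with $X$ arcs in Step 1(a) draws no vertex from the reserve if $X=1$, and at most $X$ otherwise. Two or more arcs can occur only within the first $m$ queries. So a turn draws at most $m$ vertices, and at most $\mathbb E[X(X-1)]\le(mq)^2\le1/16$ in expectation.

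A turn produces a waiting vertex of type out if its first $m$ edges are flat and its first arc points to the occupant of an in-seat. As $q\to0$, this has probability at least $\frac34\cdot\frac12\cdot\frac12-o(1)$, which exceeds $1/6$. The same holds for type in.

Since $P\le s/100$, Hoeffding's inequality shows that a stage draws at most $s/8$ vertices of each type and returns at least $s/8$, except with probability $e^{-\Omega(s/m^2)}$. If this holds in all $s$ stages, the reserve never runs out. Finally, $se^{-\Omega(s/m^2)}=O(1/s)$. ∎

The next lemma needs care because inequalities can wrap around $\mathbb Z_k$. The two types of seats are there to prevent this.

**Lemma 4.** *Suppose the ideal run does not fail. If $x$ is consistent and vanishes on the seed and on the pinned vertices, then $x$ vanishes on the block.*

*Proof.* We maintain the following invariant for seated and reserve vertices $w$:
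$$x_w\in\{0,1\}\ \text{ if $w$ has type out},\qquad x_w\in\{-1,0\}\ \text{ if $w$ has type in}.\tag{1}$$
It holds initially. We also show that whenever $w$ leaves a seat in Step 1(c),
$$x_w=0,\quad\text{or}\quad |x_w|\le|x_{w'}|\ \text{ for some $w'$ that is seated after the turn}.\tag{2}$$

*Suppose $v$ ends its turn incomplete.* Among its first $m$ queries, $m/2$ go to each type and fewer than $m/2$ are arcs. So $v$ has flat edges to both types. By (1) and $k\ge5$,
$$x_v\in\{-1,0,1,2\}\cap\{-2,-1,0,1\}=\{-1,0,1\}.\tag{3}$$
Say $v$ has type out; the other case is symmetric. An occupant $w$ that leaves has type out and received the arc $v\to w$. Claim 1(ii) gives $x_v\ge x_w\ge0$. So if anyone leaves, $v$ is seated and satisfies (1), and (2) holds with $w'=v$.

*Suppose $v$ ends its turn complete.* We claim that $x_a\ge x_b$ for any occupants with $a\to v\to b$.

For $k=5$, Step 1(b) ensures $x_v\in\{-1,0,1\}$, either by (3) or by a flat edge to the seed. Apply Claim 1(ii) twice.

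For $k\ge6$, we have $x_a-x_b\in\{0,\dots,4\}$ modulo $k$, while the integer $x_a-x_b$ lies in $[-2,2]$. It can be negative only if $k=6$, $x_a=-1$, $x_b=1$ and $x_v=3$. Then $a$ has type in, so $v$ has already queried the first $m/2$ out-seats. One of those edges is flat, which gives $x_v\in\{-1,0,1,2\}$, a contradiction. This proves the claim.

Now let an occupant $b$ of type out leave, and choose an occupant $a$ with $a\to v\to b$. If $a$ has type in, then $0\le x_b\le x_a\le0$. If $a$ has type out, it stays seated and $0\le x_b\le x_a$. So (2) holds. Leaving occupants of type in are symmetric.

*At the end of a stage* all occupants are pinned. Backward induction using (2) shows that $x$ vanishes on every vertex seated during the stage. A vertex completed in its own turn therefore has $x_v\in\{0,1,2\}\cap\{0,-1,-2\}=\{0\}$. A waiting vertex satisfies (3) and shares an arc with a vertex where $x$ vanishes, so it satisfies (1) when it enters the reserve.

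*In Step 2* each arc joins two vertices of the same type. By (1) and Claim 1(ii), $|x|$ at the completed end is at most $|x|$ at the end that gets the seat. The final occupants are pinned, so $x$ vanishes on all of these vertices as well. ∎

**Lemma 5.** *Algorithm 1 makes at most $\frac3{2q}+q^{\Omega(1/q)}$ expected queries per vertex if $k\ge6$, and at most $\frac3{2q}+O(q^2)$ if $k=5$.*

*Proof.* In the ideal run, every query of Steps 1(a) and 2 joins two incomplete vertices, where the $2s$ seed vertices start as one-sided. By Claim 2, the expected number of these queries is at most
$$\frac12\Bigl(s^2\cdot\frac3q+2s\cdot\frac2q\Bigr).$$
There are at most $2P(s+1)$ pins. By Lemma 4, Step 3 adds none unless the ideal run fails. After a failure, the actual run makes $O(s^2P)$ further queries in expectation. By Lemma 3, the cost per vertex apart from Step 1(b) is at most
$$\frac{3}{2q}+O\Bigl(\frac{P}{qs}\Bigr)=\frac3{2q}+q^{\Omega(1/q)}.$$
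If Step 1(b) is invoked after $t$ queries, at least $\max(2,\lfloor t/2\rfloor)$ of them were arcs, because the types alternate. This has probability at most $\sum_{t\ge2}2^tq^{\max(2,\lfloor t/2\rfloor)}=O(q^2)$. The step costs at most two queries in expectation. ∎

**Lower bounds for constant $q$.** Fix $k\ge4$ and an algorithm that succeeds whp with a budget of $O(n)$. Let $Q$ be the number of queries it actually makes. An end of a query is *wasted* if its vertex was complete before that query. Let $W$ be the number of wasted ends. An *ambiguity* is a nonzero $x$, supported on at most two vertices, that is consistent at the end of the run.

**Lemma 6.** *Any family of ambiguities that covers each vertex at most three times has expected size $o(n)$. In particular, the expected number of vertices left incomplete is $o(n)$, and*
$$2\,\mathbb E Q=3n/q+\mathbb E W-o(n).\tag{4}$$

*Proof.* The family has at most $3n$ members, and only $o(n)$ of them touch a vertex of degree above $\log\log n$. Each other member contributes at least $(q/2)^{2\log\log n}=n^{-o(1)}$ to $R$. By Lemma 2, whp there are at most $\sqrt n$ of those. The statement about incomplete vertices follows from Claim 1(i).

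Give a vertex potential $3/q$ if it has no arc, $2/q$ if it is one-sided, and $0$ if it is complete. An end that is not wasted lowers the potential by exactly $1$ in expectation, and a wasted end does not change it. The total starts at $3n/q$ and has final expectation $o(n)$. This gives (4). ∎

Some waste is unavoidable because, after certain queries, the algorithm cannot be sure that either end is still incomplete.

**Lemma 7.** *For $k\ge4$, $q\le1/4$ and large $n$, we have $\mathbb E W\ge q^{O(1/q)}n$.*

*Proof.* We may assume $\mathbb EW\le n$. Put $M=\lceil8/q\rceil$. Call a query a *deadlock* if, just before it, both ends are incomplete and have degree below $M$, and one of the following holds:

- (I) The edge is flat, and its ends are one-sided of opposite types.
- (II) The edge is an arc that completes one end $w$ but not the other end $v$, and $v$ has an earlier flat edge.

*There are many deadlocks.* A query completes a one-sided end with probability $q/2$. By Lemma 6, the expected number of query ends at one-sided vertices is therefore $(2/q-o(1))n$. We discard such an end in three cases.

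- The other end is complete. This discards at most $n$ ends in expectation.
- The other end has no flat edge yet. This discards at most $n/(1-q)\le2n$.
- Both ends are incomplete and one has degree at least $M$. This discards at most $2n\sum_{t\ge M}\Pr[T>t]\le8e^{-4}n/q$.

At least $n/q$ ends remain in expectation, and so at least $n/(2q)$ queries. Each of these is a deadlock with conditional probability at least $q/2$: of kind (I) if its ends have opposite types, and of kind (II) otherwise. The expected number of deadlocks is thus at least $n/4$.

A deadlock leaves an incomplete vertex. By Lemma 6, all but $o(n)$ deadlocks in expectation are followed by another query at one of their ends. Let $E_{t,u}$ be the event that query $t$ involves $u$, the previous query at $u$ was a deadlock $\{u,u'\}$, and $u'$ has not been queried since. Then
$$\sum_{t,u}\Pr[E_{t,u}]\ge n/4-o(n).$$

*Each such query might be wasted.* On $E_{t,u}$ we find an $x$, consistent with the first $t-1$ answers, such that $u$ is already complete under $g+x$.

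In case (I), take $x=\mathbf 1_{u'}$ if $u'$ has type out, and $x=-\mathbf 1_{u'}$ otherwise. The flat edge becomes the arc that $u$ lacks.

In case (II), take $x=0$ if $u=w$. If $u=v$ and the arc is $v\to w$, take $x=\mathbf 1_v+\mathbf 1_w$. All other edges at $v$ and $w$ are flat or outgoing, so $x$ is consistent. It preserves $v\to w$ and turns the earlier flat edge of $v$ into an in-arc. If the arc is $w\to v$, negate $x$.

Fix the algorithm's coins and the first $t-1$ answers. They determine query $t$ and the vertex $u'$, so the map $g\mapsto g+x$ is at most five-to-one. It changes at most $2M$ errors. Therefore
$$\Pr[\text{query $t$ has a wasted end at }u]\ge\tfrac15(q/2)^{2M}\Pr[E_{t,u}].$$
Summing over $t$ and $u$ proves the lemma. ∎

For $k=4$ and $k=5$, wrapping around the cycle creates further ambiguities.

**Lemma 8.** *If $k=4$, then $\mathbb EQ\ge\frac{14n}{9q}-o(n)$. If $k=5$, then $\mathbb EW\ge q^2n/17-o(n)$.*

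*Proof.* Let $k=4$. Call an arc $a\to b$ *first* if it is the first out-arc of $a$ and the first in-arc of $b$. In expectation there are $q\,\mathbb EQ$ arcs, and $n-o(n)$ vertices acquire arcs of both directions. So the expected number of first arcs is at least $2n-q\,\mathbb EQ-o(n)$.

The pair $\{a,b\}$ is not queried again, so the next arcs at $a$ and at $b$ come from different queries. With conditional probability at least $1/4$, the next arc at $a$ is incoming or does not exist, and the next arc at $b$ is outgoing or does not exist. In that event, a second out-arc at $a$ or a second in-arc at $b$ has a wasted end there. If neither exists, then $\mathbf 1_b-\mathbf 1_a$ is an ambiguity, because $-2\equiv2\pmod 4$.

These ambiguities cover each vertex at most twice, and different first arcs are charged to different wasted ends. The expected number of wasted ends on arcs is $q\,\mathbb EW$. By Lemma 6,
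$$q\,\mathbb EW\ge\tfrac14(2n-q\,\mathbb EQ)-o(n).$$
Together with (4), this gives the first bound.

Let $k=5$. For a vertex $c$, let $b$ be its first partner. In expectation, at least $n-\mathbb EW-o(n)$ vertices have a first partner that is incomplete at the time. For each of them, with conditional probability at least $\frac q2\cdot\frac q2\cdot\frac12$, all of the following hold:

- the first edge is an arc in a direction that $b$ lacked, say $c\to b$ (the other direction is symmetric);
- the next edge at $c$, if any, is an in-arc;
- the next arc at $b$, if any, is an out-arc.

If $c$ ends with degree one, it is incomplete. A third edge at $c$, or a second in-arc at $b$, has a wasted end there. In the remaining case $\mathbf 1_b-2\cdot\mathbf 1_c$ is an ambiguity: the difference along both arcs at $c$ is $2$ modulo $5$, and the other edges at $b$ are flat or outgoing.

These ambiguities cover each vertex at most three times, and each wasted end is charged at most twice. Hence $2\,\mathbb EW\ge\frac{q^2}{8}(n-\mathbb EW)-o(n)$, which gives the second bound. ∎

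*Proof of Theorem 1.* Pinning every vertex gives $c_k(q)\le3/q+2$, and (4) gives $c_k(q)\ge3/(2q)$. For $k=4$, Lemma 8 shows that the excess is at least $1/(18q)$. For $k=5$, combine Lemmas 5 and 8 with (4). For $k\ge6$, combine Lemmas 5 and 7 with (4). ∎

**The algorithm for vanishing $q$.** When errors are very rare, many agreeing answers can establish a label before both signs appear. Assume the hypotheses of Theorem 2. Now put $s=\lceil q^{-2}\rceil$ and $z=\lceil(1+\epsilon)D\rceil$, and again use blocks of $s^2$ vertices.

In Algorithm 2, flat edges, arcs and completeness refer to the *residuals* $\tilde f(a,b)-\hat g(a)+\hat g(b)$ of guessed labels $\hat g$. These notions, and degrees, count only the queries of Step 2.

A vertex is *confirmed* if it has $z$ flat edges. It is *active* if it is neither complete nor confirmed and has degree below $\min(2z,s)$. The digraph $F_{\rm out}$ consists of the first out-arc of each vertex, and $F_{\rm in}$ of the first in-arc of each vertex. A weak component is *small* if it has fewer than $s$ vertices.

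> **Algorithm 2 (one block).**
>
> 1. For each $v$, let $\hat g(v)$ be a most common value among 11 votes from the seed.
> 2. While possible, query a new pair of active vertices that do not share a small component of $F_{\rm out}$ or of $F_{\rm in}$.
> 3. Pin each vertex that is neither complete nor confirmed, and one vertex on each cycle of $F_{\rm out}$ and of $F_{\rm in}$.
> 4. If all pins agree with $\hat g$, output $\hat g$. Otherwise pin the whole block.

**Lemma 9.** *Whp Algorithm 2 is correct on every block. Its expected cost per vertex is at most $(1+o(1))\tau(z)/2$.*

*Proof.* Put $x=g-\hat g$. Every guess equals a vote, so $x$ takes values in $\{-1,0,1\}$. The guesses are wrong independently, each with probability $O(q^6)$. A block therefore contains a wrong guess with probability $O(q^2)$, and at least $j$ wrong guesses with probability at most $q^j$.

Suppose $v$ is guessed wrongly but is confirmed, and exactly $j$ other guesses in its block are wrong. A zero residual between $v$ and a correctly guessed vertex requires a nonzero error. So at least $z-j$ of the at most $2z$ queries at $v$ have nonzero errors. Given the guesses, this has probability at most $4^zq^{z-j}$. Summing over $j<z$ and adding the case $j\ge z$ gives at most
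$$(z+1)(4q)^z=n^{-1-\epsilon+o(1)}.$$
Hence whp every confirmed vertex has $x_v=0$.

Suppose also that all pins agree with $\hat g$. A residual arc $a\to b$ satisfies $x_a-x_b=1-\eta\in\{0,1,2\}$, so $x_a\ge x_b$ by Claim 1(ii). Following $F_{\rm out}$ from any $v$ leads to a pinned or confirmed vertex, so $x_v\ge0$. Following $F_{\rm in}$ backwards gives $x_v\le0$. Thus the output is correct.

We turn to the cost. Blocks with a wrong guess contribute $O(q^2)(s+3/q)=O(1)$ per vertex. So condition on all guesses being right, in which case residuals are true errors. A vertex receives a $j$-th flat edge only if $j\le z$ and $T>j-1$. It therefore has at most $\tau(z)$ flat edges in expectation, and expected degree at most $\tau(z)/(1-q)$.

It remains to count the pins of Step 3.

- An active vertex is barred from fewer than $3s$ partners, so at most $3s$ vertices remain active.
- A component of $F_{\rm out}$ or $F_{\rm in}$ contains at most one cycle, and a cycle is closed only inside a component that is not small. So there are at most $2s$ cycles.
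- A vertex reaches degree $s$ with probability at most $2\tau(z)/s$.
- A vertex reaches degree $2z$ unconfirmed with probability at most $(4q)^z\le q$.

Each pin costs at most $3/q$ in expectation, so the pins cost $O(q\tau(z)+1)$ per vertex. Since $q\to0$ and $\tau(z)\to\infty$, the lemma follows. ∎

*Proof of Theorem 2.* The function $\tau$ is increasing and concave, with $\tau(0)=0$. By Claim 2, $n\tau(\lceil D\rceil)/2=(1+o(1))Q^*$. Changing $z$ by a factor $1\pm\epsilon$ changes $\tau(z)$ by at most that factor, so Lemma 9 gives the upper bound after rescaling $\epsilon$.

For the lower bound, take $z=\lfloor(1-\epsilon)D\rfloor$ and $\tau=\tau(z)$, and suppose the budget is at most $(1-2\epsilon)n\tau/2$. Give each vertex a potential equal to the expected number of further queries it needs to become complete or reach degree $z$. This lies in $[0,\tau]$.

The total potential starts at $n\tau$. A query lowers it by at most $2$ in expectation and changes it by at most $2\tau$. By Azuma's inequality, the final total is at least $\epsilon n\tau$ with probability $1-e^{-\Omega(n/\tau)}=1-o(1)$. Then at least $\epsilon n$ vertices are incomplete and have degree below $z$. By Claim 1(i),
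$$R\ge\epsilon n(q/2)^z\ge n^{\epsilon-o(1)}.$$
Lemma 2 shows that the algorithm fails whp. ∎

*Proof of Theorem 3.* Write $\ell_i=\log^{(i)}n$ and $\ell_0=n$. For one round, Lemma 1 and $O(\log n)$ votes per vertex suffice.

For $r\ge2$, the first round contains the queries of Lemma 1, together with $\lceil\sqrt{\ell_r}\,\rceil$ votes for each other vertex. It also contains a regular graph on those vertices, of degree $d=(1+\epsilon+o(1))\ell_r/\lambda$. The votes determine each label with probability $1-o(1)$, independently. A vertex is also determined if all three errors occur on its edges to vertices determined by their votes. So it remains undetermined with probability at most
$$3\bigl(1-(1-o(1))q/2\bigr)^d\le\ell_{r-1}^{-1-\epsilon/2}.$$
In round $i\ge2$, give each undetermined vertex $\lceil3\ell_{r-i+1}/\lambda\rceil$ new votes. It stays undetermined with probability at most $3\ell_{r-i}^{-3}$. Each of these rounds has expected cost $o(n)$, and whp no vertex is undetermined after round $r$.

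For the lower bounds, note that a vertex with $d$ queries in a round gets no out-arc in that round with probability $e^{-\lambda d}$. Given the past, these events are pairwise nonpositively correlated, since $1-q\le(1-q/2)^2$. By Chebyshev's inequality, each count below is whp at least half its conditional mean.

With one round and $cn\log n$ queries, half of the vertices have degree at most $4c\log n$. At least $n^{1-4c\lambda}/4$ of them have no out-arc. For small $c$, Claim 1(i) gives $R\to\infty$, and Lemma 2 applies.

Now let $r\ge2$, with budget $(1-2\epsilon)n\ell_r/(2\lambda)$. At least $\epsilon n$ vertices have first-round degree at most $(1-\epsilon)\ell_r/\lambda$. Those among them with no out-arc form a set $U_1$ of size at least $\frac\epsilon2n\ell_{r-1}^{\epsilon-1}$.

Suppose $|U_i|\ge\frac\epsilon2n\ell_{r-i}^{\epsilon-1}$ for some $i<r$. In the next round, half of $U_i$ receives $O(\ell_r\ell_{r-i}^{1-\epsilon})=o(\ell_{r-i})$ queries each. Let $U_{i+1}$ consist of those among them that still have no out-arc. Then $|U_{i+1}|\ge n\ell_{r-i-1}^{-o(1)}$, which continues the induction. In the end $n^{1-o(1)}$ incomplete vertices have degree $o(\log n)$. So $R\to\infty$, and Lemma 2 applies again. ∎

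*Proof of Theorem 4.* Lemma 1 and $O(\log n)$ votes per vertex always suffice. Order $n$ queries are always necessary, since the label of an unqueried vertex can only be guessed.

Suppose no nonzero shift preserves $A$. Once all errors in $A$ have occurred among the votes for $v$, a candidate label $y$ must satisfy $g(v)+A\subseteq y+A$, so $y=g(v)$. A pin thus costs at most $|A|/\mu_{\min}$ in expectation, with an exponential tail. Pinning every vertex uses $O(n)$ queries whp.

Suppose instead that $A+h=A$ with $h\ne0$. Then $h\mathbf 1_v$ is consistent for every $v$, whatever the answers. With a budget of $cn\log n$ we get $R\ge\frac n2\mu_{\min}^{4c\log n}$, which tends to infinity for small $c$. Apply Lemma 2. ∎

## 4 Related Work

Model II and its extension to general errors are due to Mitzenmacher and Tsourakakis [MT16]; see also [MT18]. Chen, Suh and Goldsmith [CSG16] give information-theoretic bounds for recovery from noisy differences on a given measurement graph. Chen and Candès [CC18] give an efficient algorithm on random graphs. When wrong answers are uniformly distributed, Larsen, Mitzenmacher and Tsourakakis [LMT19] achieve the optimal non-adaptive bound $O(n\log n/(k\delta^2))$, where $\delta$ is the bias. All of these works fix the queries in advance. We know of no earlier $o(n\log n)$ bound for Model II with constant $q$.

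Same-cluster queries are studied in [MS17, T+17, PZ21], among others. Xia and Huang [XH22] prove an adaptive $\Omega(n\log n/\delta^2)$ lower bound, so the two-cluster case of Theorem 4 was known. The seed construction in Lemma 1 follows [T+17, LMT19], and Lemma 2 is a standard Bayesian argument.

The idea that an impossible output lets a sequential procedure finish without error is classical in coding with feedback [Bur76]. Pinning is an instance of it, and Theorem 4 is accordingly elementary. The main work here is to make a query useful at both ends and to determine how far this is possible. Marcussen, Mossel and Sandon [MMS26] study the role of adaptivity in recovering Boolean assignments under one-sided noise, with different kinds of queries. Iterated logarithms appear in trade-offs between rounds and queries for noisy decision trees [GS10], and Theorem 3 follows the familiar pattern of such trade-offs.

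## 5 Conclusion

In Model II with at least four clusters, adaptivity removes the logarithmic factor, and the remaining cost is governed by the time spent waiting for errors. For $k\ge5$ this cost is $3/(2q)$ per vertex up to an excess that vanishes with $q$.

We have not determined the leading constant for $k=4$: as $q\to0$, our bounds place $q\,c_4(q)$ between $14/9$ and $3+o(1)$. The constant in the exponent of $q^{\Theta(1/q)}$ and the value of $c_k(q)$ for large $q$ also remain open.
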